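# The Optimal Tradeoff between Efficiency and Convergence for Learning DNF with Perceptron and Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron and Winnow can learn Disjunctive Normal Form (DNF) formulae once the examples are mapped into a large enough feature space. The number of features governs the cost of a trial of Winnow, and the margin governs its mistake bound. This paper determines the optimal tradeoff between the two, over all feature spaces. For polynomial-size DNF on $n$ variables, the best margin obtainable with $N$ bounded features is $\exp(-\tilde\Theta(\sqrt{n/\log N}))$. This holds from $\log N=\tilde\Theta(n^{1/3})$, below which no separation is possible, up to $\log N=n$.

We first show that conjunctions of bounded size attain this margin, for DNF and more generally for majority votes of arbitrary conjunctions. It follows that Perceptron with the kernel $(1+1/n)^{|x\cap y|}$ learns every polynomial-size DNF with $2^{\tilde O(n^{1/3})}$ mistakes. The best earlier bound we know for any kernel is $2^{\tilde O(\sqrt n)}$, and the exponent $1/3$ is optimal among margin bounds. We then show that no other features give a better tradeoff, however hard they may be to compute.

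## 1. Introduction

A DNF formula is a linear threshold function of its terms, so a linear learning algorithm can learn it if every conjunction is supplied as a feature. Khardon, Roth, and Servedio (2005) showed that this plan fails in two opposite ways. Perceptron can be run over all monotone conjunctions through the kernel $2^{|x\cap y|}$, but it may then make $2^{\Omega(n)}$ mistakes. Winnow makes polynomially many mistakes, but simulating it is #P-hard. Their work raises two questions. What can be achieved between these extremes? Could an entirely different feature space do better?

Only parts of the answers were known. Klivans and Servedio (2004) represented every polynomial-size DNF as a threshold of conjunctions of size $\tilde O(n^{1/3})$. Their construction passes through an exponentially long decision list, so its weights can be doubly exponential. It is suited to linear programming, but gives no useful bound for Perceptron or Winnow. Approximating each term separately gives weight $2^{\tilde O(n/d)}$ with conjunctions of size $d$, but requires $d$ to be at least of order $\sqrt n$.

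In the other direction, Servedio, Tan, and Thaler (2012), following Beigel (1994), showed that weight $2^{\Omega(\sqrt{n/d})}$ can be necessary with conjunctions of size $d$. They also essentially matched this bound for decision lists. Bun and Thaler (2015) extended the lower bound to read-once DNF. Thus for general DNF there was a quadratic gap in the exponent, and the lower bound applied to one family of features. We close the gap and remove this restriction.

## 1.1 Background: Margins and Mistake Bounds

We use the on-line model of Littlestone (1988). The target is a function $f:\{0,1\}^n\to\{-1,1\}$, and a DNF takes the value $1$ when it is satisfied. A conjunction is identified with its set of literals and takes values in $\{0,1\}$; the empty conjunction equals $1$. We write $\log$ for the base two logarithm. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

### 1.1.1 PERCEPTRON

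Perceptron uses a feature map $\phi$ only through its kernel $K(x,y)=\phi(x)\cdot\phi(y)$. Its guarantee is the following (Novikoff, 1963).

**Theorem 1** *Suppose that $\|\phi(x)\|_2\le R$ and $f(x)\,(u\cdot\phi(x))\ge1$ for all $x$. Then Perceptron over $\phi$ makes at most $R^2\|u\|_2^2$ mistakes on $f$.*

### 1.1.2 WINNOW

For a feature map $\phi:\{0,1\}^n\to[-1,1]^N$, the *weight* of $f$ is

$$W(f,\phi)=\min\{\|u\|_1 : f(x)\,(u\cdot\phi(x))\ge1\text{ for all }x\}.$$

Its reciprocal is the margin. We use the balanced form of Winnow (see Grove, Littlestone, & Schuurmans, 2001). It starts from $\theta=0\in\Re^N$ and predicts the sign of $\sum_i\sinh(\theta_i)\phi_i(x)$. After a mistake it adds $\eta f(x)\phi(x)$ to $\theta$. We include the standard analysis.

**Theorem 2** *If $W(f,\phi)\le W$, then Winnow with $\eta=1/W$ makes at most $2W^2\ln(2N)$ mistakes on $f$.*

**Proof:** By convexity, $\cosh(z+\eta a)\le\cosh z\cosh\eta+a\sinh z\sinh\eta$ for $|a|\le1$. So a mistake multiplies $\sum_i\cosh\theta_i$ by at most $\cosh\eta\le e^{\eta^2/2}$. After $M$ mistakes $u\cdot\theta\ge\eta M$, so some $|\theta_i|\ge\eta^2M$. Hence $e^{\eta^2M}/2\le Ne^{\eta^2M/2}$. □

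## 1.2 Our Results

Our first result shows that a general DNF needs essentially no more weight than a decision list.

**Result 1:** (see Theorem 3) For $n^{1/3}\log^2n\le d\le n$, every polynomial-size DNF has weight $2^{\tilde O(\sqrt{n/d})}$ over the conjunctions of size at most $d$. Winnow therefore learns it with $2^{\tilde O(\sqrt{n/d})}$ mistakes and $n^{O(d)}$ operations per trial. The same holds for every function of polynomial weight over all $3^n$ conjunctions.

At one end of this range the features can be handled by a kernel. It suffices to change the base in the kernel of Khardon et al. Here $|x\cap y|$ counts the positions with $x_i=y_i=1$.

**Result 2:** (see Theorem 8) Perceptron with the kernel $(1+1/n)^{|x\cap y|}$ learns every polynomial-size DNF with $2^{\tilde O(n^{1/3})}$ mistakes.

Our last result shows that conjunctions are optimal among all features.

**Result 3:** (see Theorem 10) For every map $\phi:\{0,1\}^n\to[-1,1]^N$, some read-once DNF has weight at least $2^k$, where $k=\lfloor\frac1{500}\min\{n^{1/3},\sqrt{n/\log(2N)}\}\rfloor$.

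Let $W^*(n,s,N)$ be the infimum, over maps $\phi$ with $N$ features, of the largest weight of an $s$-term DNF. For $n\le s\le n^{O(1)}$ and $n^{1/3}\log^3n\le\log N\le n$, Theorems 3 and 10 give

$$\Omega\left(\sqrt{\frac n{\log N}}\right)-1\;\le\;\log W^*(n,s,N)\;\le\;O\left(\sqrt{\frac n{\log N}}\,\log^{5/2}n\right).$$

For the upper bound, take $d=\lfloor\log N/\log(2n+1)\rfloor$. When $\log N$ is below a small constant times $n^{1/3}$, the weight $W^*$ is infinite (Razborov & Sherstov, 2010). The tradeoff is therefore determined over the whole range, up to logarithmic factors.

## 2. Winnow with Few Features

We say that $f$ is an *$s$-vote* if there are at most $s$ conjunctions $T_j$, with repetitions allowed, and signs $\sigma_j\in\{-1,1\}$ such that

$$f(x)\sum_j\sigma_jT_j(x)\ge1\quad\text{for all }x.$$

A DNF with $s$ terms is a $(2s+1)$-vote, as the expression $2\sum_jT_j-1$ shows.

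In this section a *polynomial* is a real linear combination of conjunctions. Its *degree* is the largest size of a conjunction in it, and its *weight* is the sum of the absolute values of its coefficients. A product of conjunctions is a conjunction or zero. Hence the degree of a product is at most the sum of the degrees, and its weight is at most the product of the weights.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $f$ be an $s$-vote over $n$ variables, let $L=\ln(4ns)$, and let $d$ be an integer with $Cn^{1/3}L^{4/3}\le d\le n$. Then there is a polynomial $P$ of degree at most $d$ and weight $\exp(O(L^2\sqrt{n/d}))$ such that $f(x)P(x)\ge1$ for all $x$.*

We start from an observation used by Bshouty (1996) and by Klivans and Servedio (2004). Consider a literal that occurs in many long terms. If it is false it eliminates many terms, and if it is true it shortens them. Those authors test such literals in a fixed order, and enforcing the order is what makes the weights so large.

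We instead sum over all sequences of false literals that make progress, and give longer sequences geometrically larger coefficients. The sequences that cannot be extended then dominate the sum, and each of them computes $f$ correctly. Geometric coefficients are used in a similar spirit by Beigel, Hemachandra, and Wechsung (1991).

For this to work, a single measure of progress must keep the sequences short and also guarantee that *every* remaining term is short when a sequence stops. The next lemma provides one.

Fix an integer $k$ with $1\le k\le n/L$, and let $\alpha=kL/n\le1$. For a nonempty set $S$ of indices of conjunctions and a set $U$ of literals, define

$$F(S,U)=\ln\sum_{j\in S}e^{\alpha|T_j\setminus U|}+\frac{\alpha|U|}k.$$

Let $U(S)$ be a set $U$ minimizing $F(S,U)$, and let $\Psi(S)$ be the minimum value. Set $U(\emptyset)=\emptyset$. For a literal $v$, write $S_v=\{j\in S:v\notin T_j\}$.

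**Lemma 4** *For every nonempty $S$:*

1. *$0\le\Psi(S)\le3L$.*
2. *$|T_j\setminus U(S)|\le3n/k$ for every $j\in S$.*
3. *If $v\in U(S)$ and $S_v\ne\emptyset$, then $\Psi(S_v)\le\Psi(S)-1/(2k)$.*

**Proof:** Clearly $F\ge0$. Taking $U$ to be all $2n$ literals gives $F(S,U)=\ln|S|+2L\le3L$, which proves (1). For $j\in S$ we have $\alpha|T_j\setminus U(S)|\le\Psi(S)\le3L$, which proves (2).

For (3), let $U=U(S)$. Let $\pi$ be the fraction of $\sum_{j\in S}e^{\alpha|T_j\setminus U|}$ contributed by the conjunctions containing $v$. Removing $v$ from $U$ multiplies exactly these summands by $e^\alpha$. Since $U$ is a minimizer and $e^\alpha-1\le2\alpha$,

$$0\le F(S,U\setminus\{v\})-F(S,U)=\ln(1+\pi(e^\alpha-1))-\frac\alpha k\le2\alpha\pi-\frac\alpha k.$$

Thus $\pi\ge1/(2k)$. It follows that

$$\Psi(S_v)\le F(S_v,U)=\Psi(S)+\ln(1-\pi)\le\Psi(S)-\frac1{2k}.\qquad\square$$

Short conjunctions are handled by a known tradeoff between degree and weight (cf. Servedio et al., 2012; Bogdanov & Williamson, 2017; Huang & Viola, 2022). We prove the form that we need.

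**Lemma 5** *Let $T$ be a conjunction of size at most $3n/k$. There is a polynomial $\widetilde T$ of degree $O(n/k^2+kL^2)$ and weight $e^{O(kL^2)}$ such that $\widetilde T(x)=1$ when $T(x)=1$, and $|\widetilde T(x)|\le1/(2s)$ when $T(x)=0$.*

**Proof:** Let $h=\lceil kL\rceil$ and $r=\lceil hL\rceil$. Split $T$ into $h^2$ conjunctions, possibly empty, each of size at most $3n/(kh^2)+1$. Let $a(x)$ be their average, which has weight $1$. Then $a(x)=1$ when $T(x)=1$, and otherwise $0\le a(x)\le1-h^{-2}$. With $C_r$ the Chebyshev polynomial of degree $r$, set

$$\widetilde T=\frac{C_r((1+h^{-2})a)}{C_r(1+h^{-2})}.$$

This equals $1$ when $T(x)=1$. When $T(x)=0$, the argument in the numerator lies in $[0,1]$, so the numerator lies in $[-1,1]$. Since $1+h^{-2}\ge\cosh(1/h)$, the denominator is at least $\cosh(r/h)\ge e^L/2\ge2s$.

The recurrence $C_{r+1}(z)=2zC_r(z)-C_{r-1}(z)$ shows that the absolute values of the coefficients of $C_r$ sum to at most $3^r$. So $\widetilde T$ has weight at most $6^r$. Its degree is at most $r(3n/(kh^2)+1)=O(n/k^2+kL^2)$. □

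**Proof of Theorem 3:**

**The tree.** Build a tree whose nodes $\nu$ carry sets $S^\nu$ of indices. The root carries all the indices. A node carrying $S$ has one child for each $v\in U(S)$; this child carries $S_v$, and the edge to it is labeled $v$. Write $|\nu|$ for the depth of $\nu$. Each node has at most $2n$ children. By parts (1) and (3) of Lemma 4, every depth is at most $D=6kL+1$.

Let $A_\nu$ be the product of the negations of the literals on the path from the root to $\nu$. Given $x$, call $\nu$ *active* if $A_\nu(x)=1$. Call it *final* if it is active and has no active child. The root is active, so a final node exists.

**The polynomial at a node.** For $j\in S^\nu$ let $T_{j,\nu}=T_j\setminus U(S^\nu)$. By Lemma 4(2) we may apply Lemma 5 to these conjunctions, and we define

$$P_\nu=2\sum_{j\in S^\nu}\sigma_j\widetilde T_{j,\nu}.$$

For every $x$ and $\nu$ we have $|P_\nu(x)|\le2s$.

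Suppose $\nu$ is final for $x$. Each $T_j$ with $j\notin S^\nu$ contains a literal on the path to $\nu$, so $T_j(x)=0$. Every literal of $U(S^\nu)$ is true at $x$, since otherwise the corresponding child would be active. So $T_{j,\nu}(x)=T_j(x)$ for $j\in S^\nu$. The approximation errors total at most $1/2$, and therefore

$$f(x)P_\nu(x)\ge2\left(f(x)\sum_j\sigma_jT_j(x)-\frac12\right)\ge1.\tag{1}$$

**Summing over the tree.** Let $b=4s+1$ and define

$$P=2\sum_\nu b^{|\nu|}A_\nu P_\nu.$$

Fix $x$. Let $Z$ be the sum of $b^{|\nu|}$ over the final nodes, and let $Z'$ be the same sum over the other active nodes. Each node counted in $Z'$ has an active child, whose coefficient is $b$ times its own. Distinct nodes have distinct children, so $bZ'\le Z+Z'$. That is, $Z'\le Z/(4s)$. By (1),

$$f(x)P(x)\ge2(Z-2sZ')\ge Z\ge1.$$

**Degree and weight.** The weight of $P$ is at most

$$2\sum_{0\le i\le D}(2nb)^i\cdot2s\,e^{O(kL^2)}=e^{O(kL^2)}.$$

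Each $A_\nu$ has degree at most $D$, so the degree of $P$ is at most $c(n/k^2+kL^2)$ for an absolute constant $c\ge1$.

Now take $k=\lceil\sqrt{2cn/d}\,\rceil=O(\sqrt{n/d})$. Then $cn/k^2\le d/2$. If $C$ is large enough, the assumption $d^{3/2}\ge C^{3/2}\sqrt n\,L^2$ also gives $ckL^2\le d/2$. In particular $k\le n/L$, as was required. So $P$ has degree at most $d$ and the stated weight. □(Theorem 3)

There are at most $(2n+1)^d$ conjunctions of size at most $d$. Applying Theorem 3 to the relevant variables only, and then Theorem 2, we obtain:

**Corollary 6** *Let $f$ be an $s$-vote depending on $n'$ of the $n$ variables, let $L=\ln(4n's)$, and let $C(n')^{1/3}L^{4/3}\le d\le n'$. Winnow over the conjunctions of size at most $d$ learns $f$ with $\exp(O(L^2\sqrt{n'/d}))\log n$ mistakes and $n^{O(d)}$ operations per trial.*

Up to logarithmic factors in the exponents, this extends to all DNF the attribute-efficient bounds proved for decision lists by Klivans and Servedio (2006) and Servedio et al. (2012).

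**Remark 7** Every function of weight $W$ over all $3^n$ conjunctions is an $s$-vote with $s=\lceil2nW^2\rceil$. To see this, sample $s$ conjunctions independently with probabilities proportional to the absolute values of their coefficients, and keep their signs. By Hoeffding's inequality, the resulting vote is wrong or tied at a given $x$ with probability at most $e^{-s/(2W^2)}<2^{-n}$. So some sample is correct everywhere. Theorem 3 thus covers every function on which Theorem 2 promises polynomially many mistakes over the full space of conjunctions.

## 3. Kernel Perceptron with Few Mistakes

Theorem 3 makes both the degree and the logarithm of the weight $\tilde O(n^{1/3})$. A kernel that discounts long conjunctions can take advantage of this. Let $\mathrm{same}(x,y)$ be the number of positions where $x$ and $y$ agree.

**Theorem 8** *Perceptron with either of the kernels $(1+1/n)^{\mathrm{same}(x,y)}$ and $(1+1/n)^{|x\cap y|}$ makes at most $\exp(O(n^{1/3}L^{7/3}))$ mistakes on any $s$-vote, where $L=\ln(4ns)$. After $t$ mistakes, a trial takes $\mathrm{poly}(n,t)$ time.*

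**Proof:** Let $d=\lceil Cn^{1/3}L^{4/3}\rceil$. There is a polynomial $P$ with $fP\ge1$, degree at most $d$ and weight $W=e^{O(d)}$. If $d\le n$ this is Theorem 3, and otherwise the vote itself will do.

The first kernel comes from the features $n^{-|T|/2}T(x)$, where $T$ ranges over all conjunctions. Here $R^2=(1+1/n)^n\le e$. In these coordinates $P$ has a coefficient vector $u$ with $\|u\|_2\le n^{d/2}W$.

The second kernel comes from the same features with $T$ restricted to monotone conjunctions, and again $R^2\le e$. Replace each $\overline x_i$ in $P$ by $1-x_i$ and expand. This does not increase the degree, and it multiplies the weight by at most $2^d$.

In both cases Theorem 1 gives at most $e(4n)^dW^2=e^{O(dL)}$ mistakes. A prediction needs one kernel evaluation for each earlier mistake. □

Neither kernel depends on $s$. Up to scaling, the first is the Gaussian kernel $\exp(-\gamma\|x-y\|_2^2)$ with $\gamma=\ln(1+1/n)$.

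**Remark 9** Known results show that no kernel improves the exponent $1/3$ in the bound of Theorem 1. Razborov and Sherstov (2010) give a class of $2^n$ read-once DNFs that can be linearly separated only in dimension $2^{\Omega(n^{1/3})}$. If a kernel achieves $R^2\|u\|_2^2\le M$ on this class, then a random projection separates it in dimension $O(nM)$ (see Ben-David, Eiron, & Simon, 2002). Hence $M\ge2^{\Omega(n^{1/3})}$.

## 4. Optimality over All Feature Spaces

We now allow arbitrary features. A dimension argument cannot give the bound we want, since in the range of interest there are enough features to separate every target. We show instead that a random DNF is nearly uncorrelated with all $N$ features at once. Throughout this section

$$k=\left\lfloor\frac1{500}\min\left\{n^{1/3},\sqrt{\frac n{\log(2N)}}\right\}\right\rfloor.$$

Every weight is at least $1$, so we assume $k\ge1$.

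**Theorem 10** *There is a random pair $(f,\mathcal D)$, where $f$ is a read-once DNF with $k$ terms and $\mathcal D$ is a distribution on $\{0,1\}^n$, with the following property. For every $\phi:\{0,1\}^n\to[-1,1]^N$, with probability at least $1/2$,*

$$|E_{\mathcal D}[f\phi_i]|\le2^{-k}\quad\text{for all }i.\tag{2}$$

*In particular, for every $\phi$ some such $f$ has $W(f,\phi)\ge2^k$.*

The passage from one conjunction to a DNF follows Bun and Thaler (2015). Hiding the relevant variables among random ones comes from the pattern matrix method (Sherstov, 2011). The new step is a tail bound strong enough for a union bound over $N$ features when $\log N$ is much larger than $k$. We obtain it from an $L_q$ inequality for a noise operator with a complex noise rate, in the spirit of Beckner (1975).

We begin with a standard fact, which can be found in the paper of Nisan and Szegedy (1994).

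**Fact 11** *Let $g$ be a real univariate polynomial with $|g(h)|\le1$ for $h=0,1,\dots,H$. If $|g'(\xi)|\ge c$ for some $\xi\in[0,H]$, then $\deg g\ge\sqrt{cH/(c+2)}$.*

Let $H=6k^2$. We use Fact 11 in its dual form.

**Lemma 12** *There are distributions $\zeta_+,\zeta_-$ on $\{0,\dots,H\}$ with the same moments up to order $k$, such that $\zeta_+(0)\ge2/3$ and $\zeta_-(0)=0$.*

**Proof:** Every $g$ of degree at most $k$ satisfies $|g(0)|\le2\max_{1\le h\le H}|g(h)|$. Otherwise we could scale $g$ so that $g(0)=1$, and Fact 11 with $c=1/2$ would give $\deg g\ge\sqrt{H/5}>k$.

By the Hahn–Banach theorem there are therefore reals $\lambda_1,\dots,\lambda_H$ with $\sum_h|\lambda_h|\le2$ and $g(0)=\sum_h\lambda_hg(h)$ for all such $g$. Taking $g=1$ gives $\sum_h\lambda_h=1$. Split $\lambda=\lambda^+-\lambda^-$ into positive and negative parts, and let $a=\sum_h\lambda_h^+\le3/2$. Take $\zeta_-=\lambda^+/a$ and $\zeta_+=(\delta_0+\lambda^-)/a$, where $\delta_0$ is the unit mass at $0$. □

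The next lemma is the $L_q$ inequality for one variable.

**Lemma 13** *Let $q\ge2$, and let $u,v,p$ be complex numbers with $|p|\le1/(200q)$. Then*

$$\frac12\left|\frac{u+v}2\right|^q+\frac14|u-p(u-v)|^q+\frac14|v+p(u-v)|^q\le\frac{|u|^q+|v|^q}2.$$

**Proof:** We may assume $\max(|u|,|v|)=1$. Let $Q\ge1/2$ denote the right side, and let $\delta=|u-v|\le2$ and $\beta=\min(1,q\delta^2)$.

Put $\sigma=(|u|^2+|v|^2)/2\le1$. Then $|(u+v)/2|^2=\sigma-\delta^2/4\le\sigma e^{-\delta^2/4}$, and $\sigma^{q/2}\le Q$ by convexity. Using $1-e^{-z}\ge\min(1,z)/2$ for $z\ge0$, we get

$$\left|\frac{u+v}2\right|^q\le Qe^{-q\delta^2/8}\le Q-\frac\beta{32}.\tag{3}$$

Now view $\psi(z)=|z|^q$ as a function on the real plane. On the disk of radius $1+1/q$, its gradient has norm at most $3q$ and its Hessian has operator norm at most $3q^2$. For $\tau\in[0,1]$, the points $u_\tau=u-\tau p(u-v)$ and $v_\tau=v+\tau p(u-v)$ lie in this disk and are at most $2\delta$ apart. They move with opposite velocities, so

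$$\left|\frac d{d\tau}\big(\psi(u_\tau)+\psi(v_\tau)\big)\right|\le|p|\,\delta\,\|\nabla\psi(u_\tau)-\nabla\psi(v_\tau)\|_2\le|p|\,\delta\min(6q,6q^2\delta)\le12q|p|\beta.$$

Hence $\psi(u_1)+\psi(v_1)\le2Q+12q|p|\beta$. Together with (3), this bounds the left side of the lemma by $Q-\beta/64+3q|p|\beta$, which is at most $Q$. □

**One conjunction.** Let $m=\lfloor n/k\rfloor$ and $q=m/(6400H)$. Then $q\ge n/(76800k^3)$, so the definition of $k$ gives

$$q\ge3\qquad\text{and}\qquad kq\ge3\log(2N).\tag{4}$$

Draw a *pattern* $y\in\{0,1,*\}^m$ with independent coordinates. Each is $*$ with probability $1/2$, and is $0$ or $1$ with probability $1/4$ each. Call position $i$ *fixed* if $y_i\ne*$, and let $m_y$ be the number of fixed positions. Let $T_y$ be the conjunction requiring $x_i=y_i$ at every fixed position. Call $y$ *good* if $m_y\ge m/4$; note that $m/4\ge H$.

For good $y$, define distributions $\mathcal D^y_+$ and $\mathcal D^y_-$ on $\{0,1\}^m$ as follows. Draw $h$ from $\zeta_+$ or $\zeta_-$ respectively. Flip a uniformly random set of $h$ fixed positions of $y$, and fill the other positions with independent uniform bits. The resulting example satisfies $T_y$ exactly when $h=0$. If $y$ is not good, let both distributions be uniform.

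**Lemma 14** *For every $\varphi:\{0,1\}^m\to[-1,1]$,*

$$\Pr_y\left[\,|E_{\mathcal D^y_+}\varphi-E_{\mathcal D^y_-}\varphi|>4^{-k}\right]\le2^{-kq}.$$

**Proof:** Let $G_y(h)$ be the expectation of $\varphi$ in the process above when exactly $h$ fixed positions are flipped. Let $F_y(p)$ be its expectation when instead each fixed position is flipped independently with probability $p$. This is a polynomial in $p$, say $F_y(p)=\sum_{j\le m_y}c_j(y)p^j$.

The expectation of $\varphi$ given the set of flips is a multilinear function of the flip indicators. A product of $j$ indicators has mean $p^j$ under independent flips, and mean $\binom hj/\binom{m_y}j$ under exactly $h$ flips. Therefore

$$G_y(h)=\sum_{j\le m_y}c_j(y)\binom hj\Big/\binom{m_y}j.\tag{5}$$

We next bound the coefficients $c_j$. For complex $p$, let $B_p$ map a function $g$ on $\{0,1\}$ to the function on $\{0,1,*\}$ given by

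$$(B_pg)(*)=\frac{g(0)+g(1)}2,\qquad(B_pg)(a)=(1-p)g(a)+pg(1-a)\quad\text{for }a\in\{0,1\}.$$

Then $F_y(p)=(B_p^{\otimes m}\varphi)(y)$. This holds for $p\in[0,1]$ by definition, and hence for all complex $p$, since both sides are polynomials.

Let $\rho=1/(200q)$. Lemma 13 says that for $|p|\le\rho$ the operator $B_p$ does not increase the $L_q$ norm, where bits are uniform and pattern symbols are distributed as above. Apply it to one coordinate at a time, averaging over the others. This gives $(E_y|F_y(p)|^q)^{1/q}\le1$. Cauchy's formula

$$c_j(y)=\rho^{-j}\int_0^1F_y(\rho e^{2\pi\mathrm it})e^{-2\pi\mathrm ijt}\,dt$$

and the triangle inequality in $L_q$ now give $\|c_j\|_q\le\rho^{-j}$.

Let $\Delta(y)=|E_{\mathcal D^y_+}\varphi-E_{\mathcal D^y_-}\varphi|$. This is zero unless $y$ is good. For good $y$, the summands of (5) with $j\le k$ have the same mean under $\zeta_+$ and $\zeta_-$. For the others, the ratio of binomial coefficients lies between $0$ and $(4H/m)^j$. Hence

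$$\|\Delta\|_q\le\sum_{j>k}\left(\frac{4H}{m\rho}\right)^j=\sum_{j>k}8^{-j}\le8^{-k}.$$

The lemma follows from Markov's inequality applied to $\Delta^q$. □

**Proof of Theorem 10:** Take $k$ disjoint blocks of $m$ variables. Any remaining variables are set to $0$ in all examples. Draw independent patterns $y^1,\dots,y^k$, one for each block, and let $f=T_{y^1}\vee\dots\vee T_{y^k}$. Let $\mathcal D_+$ be the product of the distributions $\mathcal D^{y^t}_+$, define $\mathcal D_-$ likewise, and let $\mathcal D=(\mathcal D_++\mathcal D_-)/2$.

By the Chernoff bound, all the patterns are good except with probability $ke^{-m/16}\le1/4$.

Fix a feature $\phi_i$, and pass from $\mathcal D_-$ to $\mathcal D_+$ by changing one block at a time. For the step that changes block $t$, condition on the other patterns and average $\phi_i$ over the other blocks. This gives a function of block $t$ with values in $[-1,1]$ that does not depend on $y^t$. By Lemma 14, the step changes the mean of $\phi_i$ by more than $4^{-k}$ with probability at most $2^{-kq}$.

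By (4) we have $kq\ge2\log(2N)+k$, so $Nk2^{-kq}\le1/4$. Thus, with probability at least $1/2$, all the patterns are good and

$$|E_{\mathcal D_+}\phi_i-E_{\mathcal D_-}\phi_i|\le k4^{-k}\quad\text{for all }i.$$

In this event $f=-1$ on the whole support of $\mathcal D_-$, and $\Pr_{\mathcal D_+}[f=-1]\le3^{-k}$. Consequently

$$|E_{\mathcal D}[f\phi_i]|\le\frac k2\,4^{-k}+3^{-k}\le2^{-k},$$

which is (2). Finally, if $f(x)\,(u\cdot\phi(x))\ge1$ for all $x$, then taking expectations under $\mathcal D$ gives $1\le2^{-k}\|u\|_1$. □(Theorem 10)

## 4.1 A Negative Result for Correlational Queries

Theorem 10 also limits learners that choose features adaptively by measuring their correlation with the label. A *correlational query* with tolerance $\tau$ specifies a function $\varphi:\{0,1\}^n\to[-1,1]$. The answer may be any number within $\tau$ of $E_{\mathcal D}[f\varphi]$.

**Corollary 15** *Consider a randomized learner whose only access to the data is through fewer than $N$ correlational queries with tolerance $2^{-k}$. There are a read-once DNF $f$, a distribution $\mathcal D$ and valid answers for which, with probability at least $1/2$, its hypothesis has error at least $1/2-2^{-k-1}$.*

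**Proof:** Fix the learner's coins and answer every query with $0$. The queries and the final hypothesis form a list of at most $N$ features that does not depend on $(f,\mathcal D)$. With probability at least $1/2$ this list satisfies (2). In that case the answers are valid and the hypothesis has the stated error. Averaging over the coins gives a single pair $(f,\mathcal D)$ as claimed. □

## 5. Conclusion

We have determined, up to logarithmic factors in the exponent, the best margin that a given number of features can provide for DNF. Conjunctions of bounded size are optimal at every point of the tradeoff. At one end is Winnow over all conjunctions, with its polynomial mistake bound. At the other end, Perceptron with an elementary kernel matches the $2^{\tilde O(n^{1/3})}$ running time that Klivans and Servedio obtained by linear programming.

Our results do not settle the complexity of learning DNF, and they do not lower that running time. The lower bound concerns margins and correlational queries, and algorithms that adapt their features to the distribution of the examples can escape it. Diakonikolas, Kane, and Ren (2025) and Chen, Patel, and Servedio (2026) give such algorithms for agnostically learning conjunctions. Patel (2026) and Barzilai (2026) show that adaptive learners can beat every fixed feature space on subclasses of DNF. For unrestricted learners, Vardi (2026) rules out polynomial time under subexponential hardness of Learning with Errors. Where the true complexity lies between these bounds remains to be determined.
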